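# A critical horizon for closed-form optimal portfolios under GARCH models

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-form optimal portfolio of Escobar-Anel, Gollart and Zagst for the Heston–Nandi GARCH model rests on an approximate self-financing condition. It converges to Kraft's strategy for the Heston model as the trading interval $\Delta$ shrinks. We ask whether the expected utility of an investor who actually trades it converges as well. For relative risk aversion above one, negative return–variance correlation and limiting weights in a compact part of $(0,1)$, the answer depends on a critical horizon $T_c\in(0,\infty]$, which is given by a deterministic variational problem. Below $T_c$ the wealth-equivalent loss tends to zero. Above $T_c$ it tends to 100%, and the certainty equivalent decays exponentially in $1/\Delta$ at a rate that we identify. For every such risk aversion, $T_c$ is finite on an open set of stationary models. It is infinite for the calibration used by those authors. Leaving a fraction $\Delta$ of initial wealth in the bank restores asymptotic optimality at every horizon.

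## 1. Introduction

Explicit solutions of dynamic portfolio problems have mostly been found in continuous time, from Merton (1969) for geometric Brownian motion to Kraft (2005) for the model of Heston (1993). In discrete time one usually follows Campbell and Viceira (1999) and approximates the logarithm of the portfolio return. With such an approximation, Escobar-Anel, Gollart and Zagst (2021), henceforth EGZ, solved the power utility problem for the GARCH model of Heston and Nandi (2000). They showed that their solution approaches Kraft's, and their simulations found the approximation harmless. The method has since been extended to non-Gaussian innovations (Escobar-Anel, Spies and Zagst, 2021) and to several assets (Escobar-Anel, Yang and Zagst, 2025).

One line of research measures the cost of trading at discrete dates. Rogers (2001) finds it small for geometric Brownian motion. Branger, Breuer and Schlag (2010) reach the same conclusion by simulation for stock–bond portfolios under stochastic volatility. Bäuerle, Urban and Veraart (2012) exhibit a loss that survives in the limit, because the discrete investor can neither borrow nor sell short. Bayraktar, Dolinsky and Guo (2020) prove convergence of optimal values under a bound on jumps that excludes Gaussian returns. For weights strictly between zero and one, this work suggests that frequent rebalancing makes the discretization irrelevant.

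A second line concerns expectations that are governed by rare paths. Moments of Euler schemes can diverge although the schemes converge (Hutzenthaler, Jentzen and Kloeden, 2011). Pirjol and Zhu (2018) use large deviations to find phase transitions in the moments of a discretized stochastic volatility model. Guasoni and Robertson (2012) show that, already in continuous time, a horizon-independent portfolio can fail a very risk-averse investor.

We show that the horizon-optimal strategy of EGZ can fail in this way, and we determine at which horizons. To our knowledge the phenomenon has not been observed before. We use the scaling of Section 2, with relative risk aversion above one, negative return–variance correlation and a long-horizon weight in $(0,1)$. Our contributions are as follows.

1. We compute the exponential growth rate in $1/\Delta$ of the expected disutility of the EGZ strategy under exact self-financing. The result also covers Kraft's strategy sampled at the trading dates.
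2. We prove that the horizon at which this rate becomes positive is a sharp threshold. Before it, the strategy is asymptotically optimal. After it, expected utility tends to $-\infty$.
3. We reduce the long-horizon growth rate to a one-period formula, and give explicit sufficient conditions for a finite and for an infinite threshold.
4. We show that the optimal value converges at every horizon, and that a vanishing cash reserve repairs the strategy.

Section 2 describes the model and the method. Section 3 states the results, Section 4 evaluates them on three parameter sets, and Section 5 concludes. Longer proofs are in the Appendix.

## 2. Mathematical setting and outline of the approach

Divide a horizon $T$ into $N$ periods of length $\Delta=T/N$. All limits are taken as $N\to\infty$ with $T$ fixed. Let $z_0,z_1,\dots$ be independent with standard normal law $\mathcal N$. The excess log return $Y_n$ of period $n$ and its conditional variance $h_n$ satisfy $h_0=v\Delta$ and

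$$
Y_n=\lambda h_n+\sqrt{h_n}\,z_n,\qquad 
h_{n+1}=\omega\Delta^2+\beta_\Delta h_n+\alpha\big(\Delta z_n-\theta\sqrt{h_n}\big)^2, \tag{1}
$$

where $\beta_\Delta=1-\alpha\theta^2-\kappa\Delta$. We assume $v,\alpha,\theta,\kappa>0$, $\omega\ge0$, $\alpha\theta^2<1$ and $\lambda>-\frac12$, and take $\Delta$ so small that $\beta_\Delta>0$. This is a stationary Heston–Nandi model with persistence $1-\kappa\Delta$, in the scaling that leads to Heston's model with correlation $-1$ (see EGZ, Section 3.2). Put

$$
\sigma=2\alpha\theta,\qquad b=\kappa/\sigma,\qquad \mu=\lambda+\tfrac12 .
$$

Then

$$
h_{n+1}-h_n=-\Delta\big(\kappa h_n+\sigma\sqrt{h_n}\,z_n\big)+\Delta^2(\omega+\alpha z_n^2). \tag{2}
$$

The investor has utility $w^\gamma/\gamma$ with $\gamma=-p<0$. We measure wealth in units of the bank account and start from $1$, so the aim is to minimize $\mathbb E[V^{-p}]$. For stock weights $\pi_n$, the self-financing terminal wealth and the EGZ approximation are

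$$
V=\prod_{n<N}\big(1-\pi_n+\pi_ne^{Y_n}\big),\qquad 
\tilde V=\exp\sum_{n<N}\Big(\pi_nY_n+\tfrac12\pi_n(1-\pi_n)h_n\Big).
$$

Positive wealth requires $\pi_n\in[0,1]$. Define

$$
F_\Delta(s,a,u)=sa\Big(\mu-\frac a2\Big)-bu-\frac{(u-sa)^2}{2(1+\Delta u/\theta)} .
$$

Write the coefficient $E^*_{n,N}$ of EGZ as $-y_n/(\sigma\Delta)$. Their minimizer of $\mathbb E[\tilde V^{-p}]$ is then given by $y_N=0$ and

$$
\pi_n^*=\frac{\mu+y_{n+1}+\mu\Delta y_{n+1}/\theta}{1+p+\Delta y_{n+1}/\theta},\qquad 
y_n=y_{n+1}+\sigma\Delta\,F_\Delta(p,\pi^*_n,y_{n+1}). \tag{3}
$$

This is a consistent one-step scheme for the following equation in the time to maturity $\tau$:

$$
y'=\sigma F_0(p,\pi,y),\qquad y(0)=0,\qquad \pi(\tau)=\frac{\mu+y(\tau)}{1+p}. \tag{4}
$$

The function $\pi(\cdot)$ is Kraft's strategy. By (4),

$$
\pi'=\sigma\Big[\frac{\mu(2b-\mu)}{2(1+p)}+(\mu-b)\pi-\frac{\pi^2}2\Big],\qquad \pi'(0)>0 .
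$$

Hence it increases from Merton's weight $\mu/(1+p)$ and converges exponentially fast to

$$
\bar\pi=\mu-b+\sqrt{\frac{p(\mu-b)^2+b^2}{1+p}} . \tag{5}
$$

The corresponding continuous-time value of $\mathbb E[V^{-p}]$ is

$$
M(T)=\exp\Big\{-\frac1\sigma\Big(v\,y(T)+(\omega+\alpha)\int_0^Ty(\tau)\,d\tau\Big)\Big\}. \tag{6}
$$

**Assumption A.** We have $\bar\pi<1$, and the weights $\pi_n$ are deterministic with $\max_n|\pi_n-\pi(T-n\Delta)|\to0$.

The second condition holds for the EGZ weights (3) and for Kraft's sampled weights. Under Assumption A no borrowing or short-selling constraint binds for small $\Delta$. The approximate problem is well behaved, as the next lemma shows.

**Lemma 1.** Let $a(\cdot)$ be continuous, and let $\tilde V_a$ be the approximate wealth for deterministic real weights $a_n$ with $\max_n|a_n-a(T-n\Delta)|\to0$. Let $s,\varepsilon\in\mathbb R$. If $u'=\sigma(F_0(s,a,u)-\varepsilon)$, $u(0)=0$, has a solution on $[0,T]$, then

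$$
\mathbb E\big[\tilde V_a^{-s}e^{\varepsilon\sum_{n<N}h_n}\big]
$$

converges to the expression (6) with $u$ in place of $y$. In particular, $\mathbb E[\tilde V^{-p}]\to M(T)$ under Assumption A.

*Proof.* See Appendix A.1. □

Typically $h_n$ is of order $\Delta$. By (2), however, a persistent bias in the shocks drives $h_n$ to order one. Such paths have probability $e^{-O(1/\Delta)}$, and $V^{-p}$ can be of size $e^{O(1/\Delta)}$ on them. Our approach is to compare these two exponents. For $a\in(0,1)$ and real $x,z,q,m$, put

$$
\begin{aligned}
g(a,x,z)&=-p\log\big(1-a+ae^{\lambda x^2+xz}\big),\\
K(a,x,q)&=\log\int e^{g(a,x,z)+qz}\,\mathcal N(dz),\\
\ell(a,x,m)&=\inf_{q\in\mathbb R}\{K(a,x,q)-qm\}.
\end{aligned}
$$

Here $\ell$ is the largest gain in log disutility per period, net of entropy, when the weight is $a$, the volatility is $x$ and the shocks average $m$.

Let $\mathcal H_T=\{x\in H^1[0,T]:x(0)=0\}$. By (2), the average shock that produces the volatility path $x$ is $m_x=-(2\dot x+\kappa x)/\sigma$. Define

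$$
I_T(x)=\int_0^T\ell\big(\pi(T-t),x(t),m_x(t)\big)\,dt,\qquad J(T)=\sup_{x\in\mathcal H_T}I_T(x),
$$

$$
T_c=\sup\{T>0:J(T)=0\}.
$$

## 3. The critical horizon

### 3.1 Main results

**Theorem 2.** Let Assumption A hold. Then $J$ is finite, nonnegative and nondecreasing, and $T_c\in(0,\infty]$. Moreover:

- For every $T$, we have $V/\tilde V\to1$ in probability, and
$$\lim\Delta\log\mathbb E[V^{-p}]=J(T).$$
- If $T<T_c$, then $\mathbb E[V^{-p}]\to M(T)$.
- If $T>T_c$, then $J(T)>0$, so expected utility tends to $-\infty$.

*Proof.* See Appendix A.2–A.6. □

The second statement is stronger than $J(T)=0$, which by itself would allow subexponential divergence. A change of time shows that $\sigma T_c$ depends only on $(p,\lambda,b)$.

### 3.2 When is the critical horizon finite?

Holding the volatility at level $x$ requires shocks that average $-bx$. This suggests the one-period quantity

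$$
\bar\ell=\sup_{x\ge0}\ell(\bar\pi,x,-bx)\ \ge 0 .
$$

**Theorem 3.** If $\bar\pi<1$, then $J(T)=\bar\ell\,T+O(1)$ as $T\to\infty$. In particular, $\bar\ell>0$ implies $T_c<\infty$. For every $h>0$,

$$
\bar\ell\ \ge\ p\bar\pi(b-\lambda)h-\frac{b^2h}2-\frac p8(b-\lambda)^2h^2-\frac12\log\Big(1+\frac{ph}4\Big). \tag{7}
$$

*Proof.* See Appendix A.7. □

**Corollary 4.** We have $\bar\pi<1$ and $T_c<\infty$ in each of the following cases:

1. $\lambda<b<\lambda+\frac12$, and $p$ is sufficiently large;
2. $p>0$ is arbitrary, $-\frac12<\lambda<0$, and $b$ is sufficiently small.

*Proof.* See Appendix A.7. □

The conditions $\bar\pi<1$ and $\bar\ell>0$ are open, so the failure persists under small changes of the parameters.

The first case has a simple interpretation. While the variance stays at $h$, the log stock price falls by $(b-\lambda)h$ per period on average. As $p\to\infty$, the weight $\bar\pi$ tends to $1-2(b-\lambda)$. At this weight the rebalancing gain $\frac12\bar\pi(1-\bar\pi)h$ credited by the approximation exactly cancels the loss $\bar\pi(b-\lambda)h$. The actual rebalancing gain, however, depends on the realized returns. On paths with high conditional variance but little dispersion in the shocks, it falls short.

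**Proposition 5.** Let $\bar\pi<1$ and $P=p\bar\pi$. Then $T_c=\infty$ if either

- $P\le2\lambda$, or
- $P\le b$ and $2P(b-\lambda)\le b^2$.

*Proof.* See Appendix A.7. □

### 3.3 Losses from the closed-form strategy, and a remedy

Let $M^*_\Delta$ be the infimum of $\mathbb E[V^{-p}]$ over all non-anticipating weights in $[0,1]$. As in EGZ, the wealth-equivalent loss of a strategy is the fraction of initial wealth that an optimal investor could give up and still match it:

$$
L_\Delta=1-\big(M^*_\Delta/\mathbb E[V^{-p}]\big)^{1/p}.
$$

**Proposition 6.** Let Assumption A hold and let $T$ be arbitrary. Then $M^*_\Delta\to M(T)$. If $\epsilon_\Delta\in(0,1)$ satisfies $\epsilon_\Delta\to0$ and $\Delta\log\epsilon_\Delta\to0$, for example $\epsilon_\Delta=\Delta$, then

$$
\mathbb E\big[(\epsilon_\Delta+(1-\epsilon_\Delta)V)^{-p}\big]\to M(T).
$$

*Proof.* See Appendix A.8. □

Thus it suffices to leave $\epsilon_\Delta$ in the bank and to trade the closed-form weights with the remainder.

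**Corollary 7.** Under Assumption A, $L_\Delta\to0$ if $T<T_c$. If $T>T_c$, then $L_\Delta\to1$ and $\Delta\log(1-L_\Delta)\to-J(T)/p$. In contrast, if $\lambda\ge\frac12$, the loss of Merton's constant weight stays bounded away from $1$ for every fixed $T$.

*Proof.* The first two claims follow from Theorem 2 and Proposition 6. For $a=\mu/(1+p)$ and $\lambda\ge\frac12$ we have $pa<\mu\le2\lambda$. Since $1-a+ae^{Y}\ge e^{aY}$, each factor of $V^{-p}$ has conditional mean at most $e^{pa(pa/2-\lambda)h_n}\le1$. Hence $\mathbb E[V^{-p}]\le1$. □

For $\lambda\ge\frac12$ and $T>T_c$, the ranking of the EGZ and Merton strategies is therefore reversed when trading is frequent.

## 4. Numerical examples

The following values come directly from (5), (7) and Proposition 5. No simulation is involved.

| Set | $\gamma$ | $\lambda$ | $b$ | $\pi(0)$ | $\bar\pi$ | Conclusion |
|---|---|---|---|---|---|---|
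| I | $-5$ | $2.772$ | $39.4$ | $0.545$ | $0.566$ | $T_c=\infty$ |
| II | $-5$ | $1/2$ | $7/8$ | $1/6$ | $1/2$ | $\bar\ell>0.13$, so $T_c<\infty$ |
| III | $-9$ | $1$ | $41/28$ | $3/20$ | $1/2$ | $\bar\ell>0.23$, so $T_c<\infty$ |

Set I is the daily calibration used by EGZ. When $b>\mu$, the quadratic equation for $\bar\pi$ gives

$$
p\bar\pi<\frac{\mu(2b-\mu)}{2(b-\mu)} .
$$

Here the right side is below $3.43$, while $2\lambda=5.544$. So $T_c=\infty$ for every $\gamma<0$ with $\bar\pi<1$. This supports the numerical findings of EGZ for their data.

Set II keeps their risk aversion. With $h=2$, the bound (7) equals $\frac{97}{128}-\frac12\log\frac72>0.13$. For Set III we take $h=4/3$. In both sets the limiting strategy never holds more than half of wealth in the stock, and $\lambda\ge\frac12$, so all of Corollary 7 applies.

These two sets have much weaker mean reversion, relative to the volatility of variance, than Set I. The divergence also comes from an event of exponentially small probability (Lemmas 10 and 12 below). A plain simulation of $V-\tilde V$ is therefore unlikely to reveal it.

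## 5. Conclusion

Convergence of the weights and of the wealth does not ensure convergence of expected utility for the closed-form GARCH portfolio. Under Assumption A, the strategy is asymptotically optimal before a critical horizon and loses all of its certainty equivalent after it. That horizon is infinite for the EGZ calibration and finite on open sets of stationary models. A vanishing cash reserve removes the failure.

The results are asymptotic in $\Delta$. We have not decided whether expected utility converges at $T=T_c$, nor whether $\bar\ell=0$ forces $T_c=\infty$.

## Appendix A. Proofs

Constants $C$ may change from line to line and never depend on $\Delta$. A sequence indexed by $n<N$ is identified with the corresponding step function on $[0,T)$.

We use two standard facts about relative entropy $H$ (Dupuis and Ellis, 1997).

- The *Gibbs inequality* is $\log\int e^f d\nu_0\ge\int f\,d\nu-H(\nu|\nu_0)$, with equality for $d\nu\propto e^f d\nu_0$.
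- The *chain rule* says that the entropy of a law on $\mathbb R^N$ relative to $\mathcal N^{\otimes N}$ is the expected sum of the entropies of its successive conditional laws.

Taking $f=z^2/4$ in the first gives

$$
\int z^2\,d\nu\le4H(\nu|\mathcal N)+2\log2. \tag{8}
$$

### A.1 Proof of Lemma 1

Let $c=1+\Delta u/\theta>0$. By (2) and a Gaussian integral, the conditional mean of

$$
\exp\Big\{-s\big(a_nY_n+\tfrac12a_n(1-a_n)h_n\big)+\varepsilon h_n-\frac{u\,h_{n+1}}{\sigma\Delta}\Big\}
$$

given $z_0,\dots,z_{n-1}$ equals

$$
c^{-1/2}\exp\Big\{-\frac{\omega\Delta u}\sigma-\frac{h_n}{\sigma\Delta}\Big[u+\sigma\Delta\big(F_\Delta(s,a_n,u)-\varepsilon\big)\Big]\Big\}.
$$

Define $u_N=0$ and $u_n=u_{n+1}+\sigma\Delta(F_\Delta(s,a_n,u_{n+1})-\varepsilon)$. This scheme is consistent and locally Lipschitz. The discrete Gronwall inequality therefore gives $\max_n|u_n-u(T-n\Delta)|\to0$, and in particular $1+\Delta u_n/\theta>0$ for small $\Delta$. By iteration, the expectation in the lemma is

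$$
\exp\Big\{-\frac{vu_0}\sigma-\sum_{n=1}^N\Big[\frac{\omega\Delta u_n}\sigma+\frac12\log\Big(1+\frac{\Delta u_n}\theta\Big)\Big]\Big\}.
$$

Since $1/(2\theta)=\alpha/\sigma$, this has the stated limit. □

### A.2 The function $\ell$

Fix a compact interval $\Pi\subset(0,1)$ that contains $[\pi(0),\bar\pi]$ in its interior. For small $\Delta$ all weights lie in $\Pi$. For $a\in\Pi$ we have $g\le C_0:=-p\log(1-\max\Pi)$.

The function $\psi_a(Y)=\log(1-a+ae^Y)$ satisfies $0<\psi_a'<1$, $0<\psi_a''\le\frac14$ and $|\psi_a'''|\le\frac14$. In particular,

$$
aY\le\psi_a(Y)\le aY+Y^2/8. \tag{9}
$$

**Lemma 8.** The following hold for $a\in\Pi$.

(a) The infimum defining $\ell$ is attained at a unique $q=q(a,x,m)$. The functions $K,q,\ell$ are smooth and $\ell$ is concave in $m$. At the minimizer, $m=K_q$, $\ell_m=-q$ and $\ell_x=K_x$.

(b) $\ell(a,x,m)$ is the maximum of $\int g\,d\nu-H(\nu|\mathcal N)$ over laws $\nu$ with mean $m$. It is attained by $d\nu=e^{g+qz-K}d\mathcal N$.

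(c) We have $\ell(a,-x,-m)=\ell(a,x,m)$, $\ell(a,0,m)=-m^2/2$, and
$$\ell(a,x,m)\le\min\{C_0,\,-pa(\lambda x^2+xm)\}-m^2/2.$$

(d) For $x$ in a bounded set, $|\ell|\le C(1+m^2)$ and $|\ell_a|+|\ell_x|+|\ell_m|\le C(1+|m|)$.

(e) Suppose that the bounded functions $a^k,x^k$ converge uniformly on $[0,T]$ to $a,x$, with $a^k$ taking values in $\Pi$, and that $m^k\to m$ weakly in $L^2$. Then $\limsup\int\ell(a^k,x^k,m^k)\le\int\ell(a,x,m)$.

*Proof.* $K$ is smooth because $g$ is bounded above and its derivatives grow polynomially in $z$. The derivative $K_q$ is the mean of an exponential family with support $\mathbb R$. Hence $K_{qq}>0$ and $K_q$ maps onto $\mathbb R$. The implicit function theorem gives (a), and the Gibbs inequality for $f=g+qz$ gives (b).

The identities in (c) follow from the definition of $g$. The inequality follows from (b), (9) and $H(\nu|\mathcal N)\ge m^2/2$.

For (d), take $\nu$ normal with mean $m$ and variance $1$ in (b), and use $|g|\le p|\lambda x^2+xz|$. Together with (c), this bounds $|\ell|$. Concavity then bounds $\ell_m$. The maximizing law has $H(\nu|\mathcal N)\le C_0-\ell$, so $\int|z|\,d\nu\le C(1+|m|)$ by (8). Now use $\ell_x=\int g_x\,d\nu$ and $\ell_a=\int g_a\,d\nu$, with $|g_x|\le p|2\lambda x+z|$ and $|g_a|\le C$.

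In (e), part (d) lets us replace $(a^k,x^k)$ by $(a,x)$. Concavity gives
$$\ell(a,x,m^k)\le\ell(a,x,m)+\ell_m(a,x,m)(m^k-m),$$
and $\ell_m(a,x,m)\in L^2$. □

By (d), $I_T$ is finite and continuous on $\mathcal H_T$. By (c), $I_T(|x|)=I_T(x)$, because $\dot x=0$ almost everywhere on $\{x=0\}$. Finally, $x(t)=-\frac\sigma2\int_0^te^{-\kappa(t-s)/2}m_x(s)\,ds$, so

$$
\|x\|_\infty\le\tfrac\sigma2\sqrt T\,\|m_x\|_2. \tag{10}
$$

### A.3 Limits of the variance recursion

**Lemma 9.** Along a sequence $\Delta\to0$, let deterministic shocks $(z_n)$ converge weakly in $L^2$ to $m$. Then $x_n=\sqrt{h_n}$ converges uniformly along a subsequence to some $x\in\mathcal H_T$ with $x\ge0$, and

$$
\int_0^T\ell(\pi(T-t),x,m)\,dt\le I_T(x). \tag{11}
$$

If $m=m_\xi$ for some nonnegative $\xi\in\mathcal H_T$, then $x=\xi$.

*Proof.* By (1), $x_{n+1}$ is the Euclidean norm of $x_n\mathbf e+\Delta\mathbf w_n$, where
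$$\mathbf e=(0,\sqrt{\beta_\Delta},-\theta\sqrt\alpha),\qquad \mathbf w_n=(\sqrt\omega,0,\sqrt\alpha\,z_n).$$
Put $\rho=|\mathbf e|=\sqrt{1-\kappa\Delta}$. The triangle inequality and projection onto $\mathbf e$ give

$$
|x_{n+1}-\rho x_n|\le\Delta\sqrt{\omega+\alpha z_n^2},\qquad x_{n+1}\ge\rho x_n-\frac{\sigma\Delta}{2\rho}z_n. \tag{12}
$$

The first bound shows that the linear interpolations of $(x_n)$ are bounded in $H^1$. Since $x_0\to0$, a subsequence converges uniformly to a nonnegative $x\in\mathcal H_T$.

Sum (2), and the second inequality of (12), over an arbitrary time interval and pass to the limit. This gives, almost everywhere,

$$
x\,(2\dot x+\kappa x+\sigma m)=0,\qquad 2\dot x+\kappa x+\sigma m\ge0 .
$$

Thus $m=m_x$ almost everywhere on $\{x>0\}$. On $\{x=0\}$ we have $m_x=0$ almost everywhere and $\ell(a,0,m)\le0=\ell(a,0,0)$. This proves (11).

If $m=m_\xi$, then $f=x-\xi$ satisfies $2\dot f+\kappa f\ge0$ and $f(0)=0$, so $f\ge0$. On $\{f>0\}$ we have $x>0$, and hence $2\dot f+\kappa f=0$. Therefore $(f^2)'=-\kappa f^2$ almost everywhere, and $f=0$. □

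### A.4 Exponential estimates

For $\delta\ge0$ put

$$
A_\delta=\Big\{\max_{n<N}\sqrt{h_n}\ge\delta\Big\},\qquad J_\delta(T)=\sup\{I_T(x):x\in\mathcal H_T,\ \|x\|_\infty\ge\delta\}.
$$

The next proof follows the weak convergence method of Dupuis and Ellis (1997).

**Lemma 10.** Under Assumption A, for all $T>0$ and $\delta\ge0$:

(a) $\limsup\Delta\log\mathbb E[V^{-p}1_{A_\delta}]\le J_\delta(T)$;

(b) $\limsup\Delta\log\mathbb P(A_\delta)\le-2\delta^2/(\sigma^2T)$;

(c) $\liminf\Delta\log\mathbb E[V^{-p}]\ge J(T)$.

*Proof.* We start with a general observation. Let $Q$ be laws of the shocks with $\mathbb E_Q[\Delta\sum z_n^2]\le C$. Let $m_n$ be the conditional $Q$-mean of $z_n$ given the past. For $B>0$ define

$$
G_B=\Big\{\Delta\sum(z_n^2+m_n^2)\le B,\ \ \max_n\Big|\Delta\sum_{j\le n}(z_j-m_j)\Big|\le\Delta^{1/4}\Big\}.
$$

The inequalities of Markov and Doob give

$$
Q(G_B^c)\le C/B+C\sqrt\Delta. \tag{13}
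$$

If one outcome in $G_B$ is chosen for each $\Delta$, then along a subsequence $(z_n)$ and $(m_n)$ converge weakly in $L^2$ to the same limit.

(a) Let $Z_\Delta=\mathbb E[V^{-p}1_{A_\delta}]$. We may restrict attention to a sequence along which $\Delta\log Z_\Delta$ has a finite limit. Put $dQ=Z_\Delta^{-1}V^{-p}1_{A_\delta}\,d\mathbb P$. Then

$$
\log Z_\Delta=\mathbb E_Q\sum g(\pi_n,x_n,z_n)-H(Q|\mathbb P).
$$

Since $g\le C_0$, the quantity $\Delta H(Q|\mathbb P)$ is bounded. By the chain rule and (8), so is $\mathbb E_Q[\Delta\sum z_n^2]$. The chain rule and Lemma 8(b) give

$$
\Delta\log Z_\Delta\le\mathbb E_Q[\Lambda],\qquad \Lambda:=\Delta\sum\ell(\pi_n,x_n,m_n)\le C_0T.
$$

Choose any outcomes in $G_B\cap A_\delta$, one for each $\Delta$. By Lemmas 9 and 8(e), every subsequence has a further subsequence along which $\limsup\Lambda\le I_T(x)$ for some $x$ with $\|x\|_\infty\ge\delta$. Hence

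$$
\limsup\ \sup_{G_B\cap A_\delta}\Lambda\le J_\delta(T).
$$

Since $Q(A_\delta)=1$, (13) yields $\limsup\mathbb E_Q[\Lambda]\le J_\delta(T)+C/B$. Let $B\to\infty$.

(b) Repeat the proof of (a) with $g=0$ and $\ell=-m^2/2$, and use (10).

(c) Replace $x$ by $|x|$, extend it by zero to negative times, and apply a mollifier supported in $[0,\eta]$. This shows that $J(T)$ is the supremum of $I_T$ over smooth nonnegative $\xi\in\mathcal H_T$.

Fix such a $\xi$, and put $\xi_n=\xi(n\Delta)$ and $m_n=m_\xi(n\Delta)$. Let $Q$ be the product of the maximizing laws in Lemma 8(b) at the points $(\pi_n,\xi_n,m_n)$. These points stay in a compact set, so the laws have uniformly bounded fourth moments. The Gibbs inequality gives

$$
\Delta\log\mathbb E[V^{-p}]\ge\Delta\sum\ell(\pi_n,\xi_n,m_n)-p\,\mathbb E_Q\Big[\Delta\sum|x_n-\xi_n|\big(|\lambda|(x_n+\xi_n)+|z_n|\big)\Big].
$$

The first term tends to $I_T(\xi)$. By Lemma 9, $\max_n|x_n-\xi_n|\to0$ uniformly on each $G_B$, and so in $Q$-probability by (13). By (12), $\mathbb E_Q[\max_nx_n^4]$ is bounded, so the convergence also holds in $L^2(Q)$. The second term therefore tends to zero by the Cauchy–Schwarz inequality. □

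### A.5 The variational problem

**Lemma 11.** Let $\bar\pi<1$. Then $J$ is finite, nonnegative and nondecreasing, and $T_c>0$. If $T<T_c$ and $\delta>0$, then $J_\delta(T)<0$.

*Proof.* We have $0=I_T(0)\le J(T)\le C_0T$. For $x\in\mathcal H_T$ and $T'>T$, let $\hat x\in\mathcal H_{T'}$ stay at zero until time $T'-T$ and then follow $x$. The weight depends only on the time to maturity, so $I_{T'}(\hat x)=I_T(x)$. Hence $J$ is nondecreasing.

Lemma 8(c) gives $\ell\le(p|\lambda|+p^2)x^2-m^2/4$. By (10), it follows that $J(T)=0$ whenever $\sigma^2T^2(p|\lambda|+p^2)\le1$. So $T_c>0$.

The last claim uses a version of Jacobi's classical conjugate-point argument. Suppose that $T<T'<T_c$ and $J_\delta(T)=0$. By Lemma 8(c) and (10), a maximizing sequence is bounded in $H^1$. Lemma 8(e) then gives a path $x$ with $\|x\|_\infty\ge\delta$ and $I_T(x)=0$. Its delayed version $\hat x$ maximizes $I_{T'}$, since $J(T')=0$.

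By Lemma 8(d) we may differentiate $I_{T'}$ at $\hat x$ in the direction of any $\phi\in C_c^\infty(0,T')$. With $q(t)=q(\pi(T'-t),\hat x(t),m_{\hat x}(t))$, we obtain

$$
\int_0^{T'}\Big(K_x\,\phi+\frac q\sigma(2\dot\phi+\kappa\phi)\Big)dt=0 .
$$

Thus $q$ has an absolutely continuous version, and

$$
2\dot{\hat x}=-\kappa\hat x-\sigma K_q,\qquad 2\dot q=\kappa q+\sigma K_x,
$$

with $K_q,K_x$ evaluated at $(\pi(T'-t),\hat x,q)$. This system has smooth coefficients. It has the solution $(0,0)$, because $K_q(a,0,0)=K_x(a,0,0)=0$. On $(0,T'-T)$ we have $\hat x=0$ and $m_{\hat x}=0$, hence $q=0$. Uniqueness gives $\hat x\equiv0$, a contradiction. □

### A.6 Paths of small variance, and proof of Theorem 2

**Lemma 12.** Under Assumption A, for every $T$ we have $V/\tilde V\to1$ in probability, and there is $\delta>0$ such that

$$
\mathbb E\big|V^{-p}1_{A_\delta^c}-\tilde V^{-p}\big|\to0 .
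$$

*Proof.* For $a=\pi$, the differential equation in Lemma 1 is solvable on $[0,T]$ at $(s,\varepsilon)=(p,0)$ and at $(0,0)$. It is therefore solvable near these points. So there are $s>p$ and $\varepsilon>0$ for which $\mathbb E[\tilde V^{-s}]$ and $\mathbb E[e^{\varepsilon\sum h_n}]$ are bounded for small $\Delta$.

Write $D=\log(V/\tilde V)=\sum d_n$, where

$$
d_n=\psi_{\pi_n}(Y_n)-\pi_nY_n-\tfrac12\pi_n(1-\pi_n)h_n .
$$

If $h_n\le1$, the bounds on the derivatives of $\psi$ give

$$
|d_n|\le C\min\{1+|z_n|,\ h_n(1+z_n^2)\},
$$

$$
\Big|d_n-\tfrac12\pi_n(1-\pi_n)h_n(z_n^2-1)\Big|\le Ch_n^{3/2}(1+|z_n|^3).
$$

Use $e^w\le1+w+\frac12w^2e^{|w|}$. For each real $u$ there is then a constant $C_u>0$ such that, on $\{h_n\le1\}$, the conditional mean of $e^{ud_n}$ is at most $\exp(C_uh_n^{3/2})$. Hence

$$
\exp\sum_{j<n}\big(2ud_j-C_{2u}h_j^{3/2}\big)1_{\{h_j\le1\}}
$$

is a supermartingale. With $S=\sum h_n^{3/2}$ and $\delta\le1$, the Cauchy–Schwarz inequality gives

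$$
\mathbb E[e^{uD}1_{A_\delta^c}]\le\big(\mathbb E[e^{C_{2u}S}1_{A_\delta^c}]\big)^{1/2}.
$$

By Lemma 10(b), $\max_nh_n\to0$ in probability. Since $\sum h_n$ is tight, $S\to0$ in probability. On $A_\delta^c$ we have $S\le\delta\sum h_n$. So if $2C_{2u}\delta\le\varepsilon$, the variable $e^{C_{2u}S}1_{A_\delta^c}$ is bounded in $L^2$, and

$$
\limsup\mathbb E[e^{uD}1_{A_\delta^c}]\le1. \tag{14}
$$

Fix $p_1\in(p,s)$. Choose $\delta$ so that (14) holds for $u=1$, $u=-1$ and $u=-p_1s/(s-p_1)$.

The first two values give $\mathbb E[(e^D+e^{-D}-2)1_{A_\delta^c}]\to0$, so $D\to0$ in probability. The third value and Hölder's inequality show that $\mathbb E[V^{-p_1}1_{A_\delta^c}]$ is bounded. Thus $V^{-p}1_{A_\delta^c}-\tilde V^{-p}$ tends to zero in probability and is uniformly integrable. □

**Proof of Theorem 2.** The properties of $J$ and $T_c$ are in Lemma 11, and the convergence in probability is in Lemma 12. Lemma 10(a) with $\delta=0$ and Lemma 10(c) give the exponential rate.

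Let $T<T_c$ and take $\delta$ from Lemma 12. Then $\mathbb E[V^{-p}1_{A_\delta^c}]\to M(T)$ by Lemmas 1 and 12, while $\mathbb E[V^{-p}1_{A_\delta}]\to0$ by Lemmas 10(a) and 11.

If $T>T_c$, then $J(T)>0$ by the definition of $T_c$. □

### A.7 Proofs for Section 3.2

**Proof of Theorem 3.** In this proof the constants do not depend on $T$. By Lemma 8(c), the supremum $\bar\ell$ is attained at some $\bar x$. Use the path $x(t)=\bar x\min(t,1)$. Since $\int_0^\infty(\bar\pi-\pi(\tau))\,d\tau<\infty$, Lemma 8(d) gives $J(T)\ge\bar\ell\,T-C$.

For the upper bound it suffices to consider paths $x\ge0$. Choose $R$ with $b^2R^2\ge2C_0$. Put $\hat q(x)=q(\bar\pi,x,-bx)$ for $x\le R$, and $\hat q(x)=-bx$ for $x>R$. Since $m_x=-bx-2\dot x/\sigma$,

$$
\ell(a,x,m_x)\le\big[K(a,x,\hat q(x))+bx\,\hat q(x)\big]+\frac2\sigma\hat q(x)\dot x .
$$

For $x\le R$, the bracket is at most $\bar\ell+C|\bar\pi-a|$, because $|K_a|\le C$. For $x>R$, it is at most $C_0-b^2x^2/2\le0$, because $K\le C_0+q^2/2$. The last term integrates to $\frac2\sigma\int_0^{x(T)}\hat q$, which is bounded above. Hence $J(T)\le\bar\ell\,T+C$.

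For (7), put $x=\sqrt h$ and let $\nu$ be normal with mean $-bx$ and variance $\varsigma=(1+ph/4)^{-1}$. Under $\nu$, the variable $\lambda h+xz$ has mean $-(b-\lambda)h$ and variance $\varsigma h$. By Lemma 8(b) and (9),

$$
\ell(\bar\pi,x,-bx)\ge p\bar\pi(b-\lambda)h-\frac p8\big((b-\lambda)^2h^2+\varsigma h\big)-\frac12\big(b^2h+\varsigma-1-\log\varsigma\big).
$$

The right side equals that of (7). □

**Proof of Corollary 4.** In the first case put $d=b-\lambda\in(0,\frac12)$. By (5), $\bar\pi\to1-2d\in(0,1)$ as $p\to\infty$. With $h=4u/p$, the right side of (7) tends to

$$
4d(1-2d)u-\tfrac12\log(1+u),
$$

which is positive for large $u$.

In the second case, $\bar\pi\to a:=\mu\big(1+\sqrt{p/(1+p)}\big)<1$ as $b\to0$. Let $\eta=|\lambda|\in(0,\frac12)$. Using $\log(1+w)\le w^\eta/\eta$, we get

$$
\ell(a,x,0)\ge\int g(a,x,z)\,\mathcal N(dz)\ge-p\log(1-a)-\frac p\eta\Big(\frac a{1-a}\Big)^\eta e^{-\lambda^2x^2/2}.
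$$

This is positive for large $x$. Fix such an $x$. By continuity, $\ell(\bar\pi,x,-bx)>0$ for small $b$. □

**Proof of Proposition 5.** For a constant $q\le0$ and $x\in\mathcal H_T$,

$$
\int_0^Tqx(m_x+bx)\,dt=-\frac q\sigma x(T)^2\ge0 .
$$

Add this to $I_T(x)$, apply Lemma 8(c), and maximize the integrand over $m$. The result is

$$
I_T(x)\le\int_0^Tx(t)^2f\big(p\pi(T-t)\big)\,dt,\qquad f(w)=\tfrac12(q-w)^2+qb-\lambda w .
$$

Since $f$ is convex, $J(T)=0$ follows once $f(0)\le0$ and $f(P)\le0$.

In the first case take $q=0$. Then $f(0)=0$ and $f(P)=P(P/2-\lambda)\le0$. In the second case take $q=P-b\in[-b,0]$. Then $f(0)=q(q/2+b)\le0$ and $f(P)=P(b-\lambda)-b^2/2\le0$. □

### A.8 Proof of Proposition 6

Take $\delta$ from Lemma 12. The event $A_\delta$ contributes at most $\epsilon_\Delta^{-p}\,\mathbb P(A_\delta)$ to the expectation, and this tends to zero by Lemma 10(b).

On $A_\delta^c$ the integrand is $V^{-p}(1-\epsilon_\Delta+\epsilon_\Delta/V)^{-p}$. The second factor is bounded, and it tends to $1$ in probability because $1/V$ is tight. By Lemmas 1 and 12, the expectation converges to $M(T)$. The reserve strategy has weights in $[0,1]$, so $\limsup M^*_\Delta\le M(T)$.

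For the converse we use the usual duality bound. Let

$$
Z=\exp\sum_{n<N}\Big(-\mu\sqrt{h_n}\,z_n-\tfrac12\mu^2h_n\Big).
$$

Successive conditioning gives $\mathbb E[ZV]=1$ for all non-anticipating weights in $[0,1]$. With $s=p/(1+p)$, Hölder's inequality then yields

$$
M^*_\Delta\ge\big(\mathbb E[Z^s]\big)^{1+p}.
$$

Now $Z=1/\tilde V_a$ for the constant weight $a=\mu$. Direct substitution in (4) shows that $u=y/(1+p)$ solves $u'=\sigma F_0(s,\mu,u)$. By Lemma 1, $\mathbb E[Z^s]\to M(T)^{1/(1+p)}$. Hence $\liminf M^*_\Delta\ge M(T)$. □
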